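# A short proof of the algebraic characterization of decomposable context-specific models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexandr, Duarte and Vill proved that the homogeneous prime ideal of a balanced CStree is generated by the binomials of its saturated context-specific independence statements. Their proof is an induction using toric fiber products. We give a short elementary proof. The statement defining a stage of a balanced CStree extends, one variable at a time, to a saturated statement, and a single exchange of coordinates shows that the resulting binomials form a Gröbner basis. The same statements give the characterization of balanced CStrees by their moralized minimal context DAGs.

## 1. Introduction

A decomposable graphical model is described algebraically by its saturated conditional independence statements, that is, by those in which every variable appears. Their quadratic binomials generate the prime ideal of the model [Dob03, GMS06]. Context-specific independence (CSI) is the finer notion in which independence is required only for some outcomes of the conditioning variables. CStrees [DS22] are staged trees that encode such statements. They include all discrete directed acyclic graph (DAG) models, and the CStree of a DAG is balanced exactly when the DAG is perfect [DS23]. For this reason, models of balanced CStrees are called *decomposable context-specific models* [ADV].

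For a CStree $\mathcal T$, let $P_{\mathcal T}$ be the homogeneous prime ideal of its model, written $\ker(\psi_{\mathcal T})$ in [ADV]. Let $\mathrm{Sat}(\mathcal T)$ be the set of saturated statements that follow from its stages by the CSI axioms. As usual, every variable has at least two outcomes. The first assertion below is the main theorem of Alexandr, Duarte and Vill ([ADV, Theorem 5.3], announced in [Ale22]). The second is the form in which we prove it.

**Theorem 1.1.** *If $\mathcal T$ is a balanced CStree, then $P_{\mathcal T}=I_{\mathrm{Sat}(\mathcal T)}$. More precisely, one can choose one statement of $\mathrm{Sat}(\mathcal T)$ for each stage with at least two vertices so that the binomials of the chosen statements form a Gröbner basis of $P_{\mathcal T}$.*

We also recover their graphical form of the theorem. Write $\mathcal C_{\mathcal T}$ for the set of minimal contexts, $G_{X_C=c}$ for the minimal context DAGs, and $G^{(r)}$ for the result of applying directed moralization $r$ times to $G$.

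**Theorem 1.2.** *Let $\mathcal T$ be a CStree and let $r\ge 0$. Then $\mathcal T$ is balanced if and only if*
$$P_{\mathcal T}=\sum_{X_C=c\,\in\,\mathcal C_{\mathcal T}} I_{\mathrm{Sat}(G^{(r)}_{X_C=c})}.$$
*For large $r$, all DAGs in this sum are perfect.*

The proof in [ADV], which is the only earlier one we know, builds the ideal inductively with toric fiber products [Sul07]. Quadratic Gröbner bases were already known for balanced stratified staged trees [AD21], and bases of degree at most two for all balanced staged trees [GMN22, Theorem 3.5]. What Theorem 1.1 requires in addition is that the quadrics come from statements derivable by the CSI axioms.

We construct these statements first, with no algebra. The key is Proposition 3.2: once the earlier variables are split into two independent groups, the next variable can depend on only one group, and it is the same group throughout the context. No generators then have to be lifted from smaller trees or recognized afterwards as CSI binomials. The proof of Theorem 1.1 assumes no earlier result on balanced trees. It uses only that the CSI axioms hold for positive distributions and that a Gröbner basis generates its ideal.

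The other steps have precedents. Lemma 3.1 is the argument of Duarte and Solus for DAGs [DS23, Theorem 3.1], applied to one outcome at a time. Lemma 4.1 and the converse in Theorem 1.2 are due to Duarte and Görgen [DG20, Theorem 10], and we include short proofs. The reverse lexicographic order on the leaves is taken from [GMN22]. Exchanging coordinates across a separator is the classical move for decomposable models [Dob03], and [DS23] uses such an exchange to show that perfect DAGs have balanced trees.

Section 2 fixes notation. Section 3 constructs the saturated statements. Sections 4 and 5 prove Theorems 1.1 and 1.2, respectively.

## 2. Preliminaries

### 2.1. CStrees

Let $X_1,\dots,X_p$ have state spaces $[d_1],\dots,[d_p]$, with $d_i\ge2$. Put $\mathcal R_A=\prod_{i\in A}[d_i]$ and $\mathcal R=\mathcal R_{[p]}$, and write $x_A$ for the restriction of $x$ to $A$. Consider the tree with levels $L_k=\mathcal R_{[k]}$, $0\le k\le p$, in which $v\in L_{k-1}$ has the children $va$, $a\in[d_k]$.

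A *CStree* $\mathcal T$ partitions each $L_{k-1}$, $k\in[p]$, into *stages* of the form
$$S=\{v\in L_{k-1}: v_C=c\},\qquad C\subseteq[k-1],\quad c\in\mathcal R_C.$$
The stage determines its *stage-defining context* $X_C=c$. For $v\in S$, the edge $v\to va$ has the label $\theta_{S,a}$. These labels are the indeterminates of a polynomial ring $\mathbb R[\theta]$.

For $x\in\mathcal R$, let $S_k(x)$ be the stage containing $x_1\cdots x_{k-1}$, and let $\mathrm{pa}_x(k)$ be the index set of its stage-defining context. Thus
$$S_k(y)=S_k(x)\iff y\text{ agrees with }x\text{ on }\mathrm{pa}_x(k). \tag{1}$$
Let $G_x$ be the DAG on $[p]$ with parent sets $\mathrm{pa}_x(k)$. A DAG is *perfect* if each of its parent sets is a clique.

The *interpolating polynomial* $t(v)\in\mathbb R[\theta]$ is the sum, over all paths from $v$ down to a leaf, of the product of the labels on the path. So $t=1$ at the leaves, and $t(v)=\sum_a\theta_{S,a}\,t(va)$ for $v\in S$. The tree is *balanced* if
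$$t(va)\,t(wb)=t(vb)\,t(wa) \tag{2}$$
for all $v,w$ in a common stage and all $a,b$.

### 2.2. The ideal of a CStree model

Let $\mathbb R[\mathbf p]=\mathbb R[p_x:x\in\mathcal R]$ and define
$$\varphi:\mathbb R[\mathbf p]\to\mathbb R[\theta],\qquad p_x\mapsto\prod_{k=1}^p\theta_{S_k(x),x_k}.$$
Let $\mathbb R[\Theta_{\mathcal T}]$ be the quotient of $\mathbb R[\theta]$ by the relations $\sum_a\theta_{S,a}=1$, and let $\psi_{\mathcal T}$ be $\varphi$ followed by the quotient map. The model $\mathcal M(\mathcal T)$ consists of the distributions $(\varphi(p_x))_{x\in\mathcal R}$ obtained from positive values of the labels satisfying these relations.

The kernel of $\psi_{\mathcal T}$ is customarily read as a homogeneous ideal [DG20, Section 3.2]. To be explicit, we let $P_{\mathcal T}$ be the ideal generated by its homogeneous elements. Homogenizing with $\sum_xp_x$ shows that the full kernel is $P_{\mathcal T}+\langle\sum_xp_x-1\rangle$.

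### 2.3. Context-specific independence statements

Let $A,B,D,C\subseteq[p]$ be disjoint, with $A,B$ nonempty. The polynomials of the statement $X_A\perp\!\!\!\perp X_B\mid X_D,X_C=c$ are the $2\times2$ minors of the matrices
$$(p_{x_Ax_Bx_Dc+})_{x_A\in\mathcal R_A,\;x_B\in\mathcal R_B},\qquad x_D\in\mathcal R_D,$$
where $+$ denotes summation over the remaining coordinates. A positive distribution satisfies the statement exactly when these minors vanish. The statement is *saturated* if $A\cup B\cup D\cup C=[p]$, in which case the minors are binomials. For a set $\mathcal S$ of statements, $I_{\mathcal S}$ is the ideal generated by their polynomials.

A stage in $L_{k-1}$ with at least two vertices and context $X_C=c$ has the *stage statement*
$$X_k\perp\!\!\!\perp X_{[k-1]\setminus C}\mid X_C=c.$$
Let $\mathcal J(\mathcal T)$ be the closure of the stage statements under the CSI axioms [DS22, Section 3.2], and let $\mathrm{Sat}(\mathcal T)$ be the set of its saturated members. Five of the axioms operate within a fixed context, which we suppress:

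- *Symmetry:* the two sides of a statement may be interchanged.
- *Decomposition:* $X_A\perp\!\!\!\perp X_{B\cup E}\mid X_D$ implies $X_A\perp\!\!\!\perp X_B\mid X_D$.
- *Weak union:* $X_A\perp\!\!\!\perp X_{B\cup E}\mid X_D$ implies $X_A\perp\!\!\!\perp X_B\mid X_{D\cup E}$.
- *Contraction:* $X_A\perp\!\!\!\perp X_B\mid X_{D\cup E}$ and $X_A\perp\!\!\!\perp X_E\mid X_D$ imply $X_A\perp\!\!\!\perp X_{B\cup E}\mid X_D$.
- *Intersection:* $X_A\perp\!\!\!\perp X_B\mid X_{D\cup E}$ and $X_A\perp\!\!\!\perp X_E\mid X_{D\cup B}$ imply $X_A\perp\!\!\!\perp X_{B\cup E}\mid X_D$.

The other two change the context. *Specialization* replaces conditioning variables $X_E$ by any outcome $X_E=e$. *Absorption* reverses this when the statement is available for every $e\in\mathcal R_E$.

Distributions in $\mathcal M(\mathcal T)$ satisfy the stage statements, and the axioms are valid for positive distributions. Hence, if $g$ is a polynomial of a statement in $\mathcal J(\mathcal T)$, then $\psi_{\mathcal T}(g)$ vanishes at all positive parameter values. These form a nonempty open subset of the affine space defined by the relations, so $\psi_{\mathcal T}(g)=0$. For every CStree we therefore have
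$$I_{\mathrm{Sat}(\mathcal T)}\subseteq I_{\mathcal J(\mathcal T)}\subseteq P_{\mathcal T}. \tag{3}$$

## 3. Combinatorial properties of balanced CStrees

**Lemma 3.1.** *If $\mathcal T$ is a balanced CStree, then $G_x$ is perfect for every $x\in\mathcal R$.*

*Proof.* Suppose that $i<k$ both lie in $\mathrm{pa}_x(\ell)$ but $i\notin\mathrm{pa}_x(k)$. Let $v=x_1\cdots x_{k-1}$, and obtain $w$ from $v$ by changing the $i$th coordinate. Then $v$ and $w$ are in the same stage. Put $a=x_k$ and choose $b\ne a$.

The label $\theta_{S_\ell(x),x_\ell}$ occurs in $t(va)$, and hence on the left side of (2). Every leaf below $vb$ differs from $x$ at $k$, and every leaf below $wa$ differs from $x$ at $i$. By (1), the label occurs in neither $t(vb)$ nor $t(wa)$. This contradicts (2). ∎

We now extend each stage statement to a saturated statement with the same context.

**Proposition 3.2.** *Let $\mathcal T$ be a CStree for which every $G_x$ is perfect. Let $S\subseteq L_{k-1}$ be a stage with at least two vertices and context $X_C=c$. Then there is a partition $[p]\setminus C=A\sqcup B$ with $\min A=k$ such that*
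$$X_A\perp\!\!\!\perp X_B\mid X_C=c$$
*belongs to $\mathcal J(\mathcal T)$.*

*Proof.* Let $Q=\{x\in\mathcal R:x_C=c\}$. Start with $A=\{k\}$ and $B=[k-1]\setminus C$. We insert $k+1,\dots,p$ in turn into $A$ or $B$, keeping two properties:

**(a)** no $G_x$ with $x\in Q$ has an edge between $A$ and $B$;

**(b)** $X_A\perp\!\!\!\perp X_B\mid X_C=c$ belongs to $\mathcal J(\mathcal T)$.

At the start, (a) holds because $\mathrm{pa}_x(k)=C$ for $x\in Q$, and (b) is the stage statement.

Let $\ell$ be the next index, so that $A\sqcup B=[\ell-1]\setminus C$. We claim that the sets $\mathrm{pa}_x(\ell)$, $x\in Q$, either all avoid $B$ or all avoid $A$. If not, there are $x,y\in Q$ such that $\mathrm{pa}_x(\ell)$ meets $A$ and $\mathrm{pa}_y(\ell)$ meets $B$. Parent sets are cliques, so (a) gives
$$\mathrm{pa}_x(\ell)\subseteq A\cup C,\qquad \mathrm{pa}_y(\ell)\subseteq B\cup C.$$
Choose $u\in Q$ that agrees with $x$ on $A$ and with $y$ on $B$. By (1), $S_\ell(x)=S_\ell(u)=S_\ell(y)$. Thus $\mathrm{pa}_x(\ell)=\mathrm{pa}_y(\ell)$, although the first set meets $A$ and the second does not. This proves the claim.

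Suppose that all the sets avoid $B$; the other case is symmetric. Inserting $\ell$ into $A$ then preserves (a). For each $x\in Q$ we have $\mathrm{pa}_x(\ell)\subseteq A\cup C$, so weak union and specialization turn the stage statement of $S_\ell(x)$ into
$$X_\ell\perp\!\!\!\perp X_B\mid X_A=x_A,\ X_C=c.$$
Since $x_A$ is arbitrary, absorption gives $X_\ell\perp\!\!\!\perp X_B\mid X_A,X_C=c$. Symmetry and contraction with (b) give $X_{A\cup\{\ell\}}\perp\!\!\!\perp X_B\mid X_C=c$. So (b) is preserved too. ∎

The following remark and example are not needed for the proofs.

**Remark 3.3.** The converse of Lemma 3.1 also holds. If every $G_x$ is perfect, take the final partition above. By (a) and (1), for $x\in Q$ the label $\theta_{S_j(x),x_j}$ depends only on $x_A$ when $j\in A$, and only on $x_B$ when $j\in B$. Hence, for $v\in S$, the sum $t(va)$ factors as $\alpha(a)\beta(v)$, which implies (2).

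**Example 3.4.** This example is in the spirit of the four-variable counterexample in [Ale22]. Take four variables with outcomes $0,1$. Let the stages in $L_1$ be singletons, let those in $L_2$ have the contexts $X_1=0$ and $X_1=1$, and let those in $L_3$ have the contexts
$$X_1X_2=00,\quad X_1X_2=01,\quad X_1X_3=10,\quad X_1X_3=11.$$
Each $G_x$ has the edges $1\to2$, $1\to3$ and $1\to4$, together with $2\to4$ if $x_1=0$ and $3\to4$ if $x_1=1$. Both graphs are perfect, although their union is not. For the two stages in $L_2$, the construction sends the index $4$ to different sides:
$$X_3\perp\!\!\!\perp X_{\{2,4\}}\mid X_1=0,\qquad X_{\{3,4\}}\perp\!\!\!\perp X_2\mid X_1=1.$$

## 4. Algebraic characterization by saturated statements

We first remove the sum-to-one relations.

**Lemma 4.1** ([DG20]). *If $\mathcal T$ is a balanced CStree, then $P_{\mathcal T}\subseteq\ker\varphi$.*

*Proof.* Let $v,w$ lie in a stage $S$. Multiplying (2) by $\theta_{S,b}$ and summing over $b$ gives $t(va)t(w)=t(v)t(wa)$. So the rational function
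$$\rho(\theta_{S,a})=\theta_{S,a}\,\frac{t(va)}{t(v)}$$
does not depend on the choice of $v\in S$. These functions sum to $1$ over $a$, so they define a homomorphism $\rho:\mathbb R[\Theta_{\mathcal T}]\to\mathbb R(\theta)$. The product along a root-to-leaf path telescopes, giving $\rho(\psi_{\mathcal T}(p_x))=\varphi(p_x)/t(\mathrm{root})$. If $g$ is homogeneous of degree $n$ and $\psi_{\mathcal T}(g)=0$, then $\varphi(g)=t(\mathrm{root})^n\rho(\psi_{\mathcal T}(g))=0$. ∎

*Proof of Theorem 1.1.* By Lemma 3.1, Proposition 3.2 provides a saturated statement for each stage with at least two vertices. Let $\mathcal F$ be the set of binomials of these statements. By (3) and Lemma 4.1,
$$\langle\mathcal F\rangle\subseteq I_{\mathrm{Sat}(\mathcal T)}\subseteq P_{\mathcal T}\subseteq\ker\varphi. \tag{4}$$
It suffices to show that $\mathcal F$ is a Gröbner basis of $\ker\varphi$.

Order $\mathcal R$ lexicographically. Compare monomials first by degree, and then lexicographically by the lists of indices of their factors, written in weakly increasing order. This is the degree reverse lexicographic order with $p_x<p_y$ for $x<y$.

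Let $M$ be the initial monomial of a nonzero $g\in\ker\varphi$. Its image must cancel in $\varphi(g)$, so there is a monomial $N<M$ with $\varphi(N)=\varphi(M)$, necessarily of the same degree. We must find an element of $\mathcal F$ whose initial monomial divides $M$. After cancelling common factors, we may assume that $M$ and $N$ are coprime.

Let $x$ and $y$ be the least indices occurring in $M$ and $N$, respectively. Then $y<x$. If $k$ is the first position where they differ, then $y_k<x_k$ and $S_k(x)=S_k(y)=:S$. The label $\theta_{S,y_k}$ divides $\varphi(N)=\varphi(M)$, so $M$ has a factor $p_u$ with
$$S_k(u)=S,\qquad u_k=y_k<x_k.$$
The choice of $x$ gives $x<u$. Hence $x$ and $u$ differ before position $k$, and $S$ has at least two vertices.

Let $X_A\perp\!\!\!\perp X_B\mid X_C=c$ be the statement chosen for $S$. We have $x_C=u_C=c$. Exchanging the $A$-coordinates of $x$ and $u$ gives outcomes $x'=u_Ax_Bc$ and $u'=x_Au_Bc$ with
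$$p_xp_u-p_{x'}p_{u'}\in\mathcal F.$$
Since $\min A=k$, the outcome $x'$ agrees with $x$ before position $k$, and $x'_k=u_k<x_k$. Thus $x'<x<u$. The initial monomial of this binomial is therefore $p_xp_u$, which divides $M$.

So $\mathcal F$ is a Gröbner basis of $\ker\varphi$, and the four ideals in (4) are equal. ∎

This gives the context-specific Hammersley–Clifford theorem [ADV, Theorem 1.1].

**Corollary 4.2.** *Let $\mathcal T$ be a balanced CStree. The binomials of $\mathrm{Sat}(\mathcal T)$ form a Markov basis of $\mathcal M(\mathcal T)$, and a positive distribution lies in $\mathcal M(\mathcal T)$ if and only if they all vanish on it.*

*Proof.* The binomials generate the toric ideal $\ker\varphi$, which is the algebraic criterion for a Markov basis [DS98]. They vanish on the model by (3). Conversely, if they vanish on a positive distribution $f$, then $f$ satisfies the statements of Proposition 3.2 and hence, by decomposition, all stage statements. The conditional distribution $f(\,\cdot\mid x_1\cdots x_{k-1})$ of $X_k$ then depends only on $S_k(x)$, and the chain rule gives $f\in\mathcal M(\mathcal T)$. ∎

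## 5. Minimal context DAGs and moralization

We recall the constructions of [DS22, Section 3.2]. A context $X_C=c$ is *minimal* if some statement of $\mathcal J(\mathcal T)$ with this context is not a specialization of a statement of $\mathcal J(\mathcal T)$ with a smaller context. All that we use about the set $\mathcal C_{\mathcal T}$ of minimal contexts is the immediate consequence that every statement of $\mathcal J(\mathcal T)$ equals, or is a specialization of, one whose context is minimal.

The *minimal context DAG* $G_{X_C=c}$ is the minimal I-MAP, for the natural order on $[p]\setminus C$, of the statements of $\mathcal J(\mathcal T)$ with this context. Explicitly, for $i<j$ the edge $i\to j$ is absent exactly when
$$X_i\perp\!\!\!\perp X_j\mid X_{[j-1]\setminus(C\cup\{i\})},\ X_C=c \tag{5}$$
belongs to $\mathcal J(\mathcal T)$. Being an I-MAP means that its d-separation statements, taken in the context $X_C=c$, belong to $\mathcal J(\mathcal T)$ (see also [Pea88, Section 3.3]).

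The *directed moralization* $G^m$ adds the edge $i\to j$ for every nonadjacent pair $i<j$ with a common child. Set $G^{(0)}=G$ and $G^{(r+1)}=(G^{(r)})^m$. This sequence stabilizes, and a DAG with $G^m=G$ is perfect.

If $A,B,D$ partition the vertices of $G$, the moral graph criterion [Lau96, Proposition 3.25] says that $D$ d-separates $A$ from $B$ if and only if
$$\text{no edge joins $A$ to $B$, and no vertex has parents in both $A$ and $B$.} \tag{6}$$
Let $\mathrm{Sat}(G)$ be the set of the corresponding statements $X_A\perp\!\!\!\perp X_B\mid X_D$, taken in the context of $G$.

*Proof of Theorem 1.2.* Let $I$ be the sum in the theorem. By (6), adding edges creates no new saturated statements. The I-MAP property and (3) thus give $I\subseteq I_{\mathrm{Sat}(\mathcal T)}\subseteq P_{\mathcal T}$.

Suppose that $\mathcal T$ is balanced. By Theorem 1.1, it suffices to show that $I$ contains the binomials of each statement $X_A\perp\!\!\!\perp X_B\mid X_C=c$ from Proposition 3.2. This statement is a specialization of a statement
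$$X_A\perp\!\!\!\perp X_B\mid X_D,\ X_{C'}=c_{C'} \tag{7}$$
of $\mathcal J(\mathcal T)$ with a minimal context, where $C=C'\sqcup D$ and $D$ may be empty. Let $G$ be the DAG of that context. Since $D\subseteq[k-1]$ and $\min A=k$, all of $D$ precedes all of $A$.

If one of $i<j$ lies in $A$ and the other in $B$, then $D\subseteq[j-1]$. Decomposition removes the indices greater than $j$ from (7), and weak union then gives (5) for the context $X_{C'}=c_{C'}$. So $G$ has no edge between $A$ and $B$.

Now let $H$ be any DAG on $A\cup B\cup D$ with increasing edges, none of them between $A$ and $B$. A child of a vertex of $A$ lies in neither $B$ nor $D$. It therefore lies in $A$ and has no parent in $B$. So $H$ satisfies (6), and $H^m$ again has no edge between $A$ and $B$. By induction, (7) belongs to $\mathrm{Sat}(G^{(r)})$ for every $r$. The binomials of (7) include those of its specialization, so $I=P_{\mathcal T}$.

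Conversely, suppose that $P_{\mathcal T}=I$. Then $P_{\mathcal T}$ is generated by differences $M-N$ of monomials. Eliminating one label per stage identifies $\mathbb R[\Theta_{\mathcal T}]$ with a polynomial ring, in which the labels are pairwise nonproportional polynomials of degree one. By unique factorization, $\psi_{\mathcal T}(M)=\psi_{\mathcal T}(N)$ implies $\varphi(M)=\varphi(N)$. Hence $P_{\mathcal T}\subseteq\ker\varphi$.

For distinct $v,w$ in a common stage and $a\neq b$, the quadric $p_{va+}p_{wb+}-p_{vb+}p_{wa+}$ is a polynomial of the stage statement, so it lies in $P_{\mathcal T}$ by (3). Its image under $\varphi$ is a monomial times $t(va)t(wb)-t(vb)t(wa)$. This image is zero, so $\mathcal T$ is balanced. ∎

## References

Where an arXiv identifier is given, numbered citations refer to the arXiv text.

[Ale22] Y. Alexandr, *Decomposable context-specific models* (joint work with E. Duarte and J. Vill), slides, CEG Workshop, University of Warwick, September 5, 2022.

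[ADV] Y. Alexandr, E. Duarte and J. Vill, *Decomposable context-specific models*, arXiv:2210.11521.

[AD21] L. Ananiadi and E. Duarte, *Gröbner bases for staged trees*, Algebraic Statistics 12 (2021); arXiv:1910.02721.

[DS98] P. Diaconis and B. Sturmfels, *Algebraic algorithms for sampling from conditional distributions*, Ann. Statist. 26 (1998).

[Dob03] A. Dobra, *Markov bases for decomposable graphical models*, Bernoulli 9 (2003).

[DG20] E. Duarte and C. Görgen, *Equations defining probability tree models*, J. Symbolic Comput. 99 (2020); arXiv:1802.04511.

[DS22] E. Duarte and L. Solus, *Representation of context-specific causal models with observational and interventional data*, arXiv:2101.09271, version of January 2022.

[DS23] E. Duarte and L. Solus, *A new characterization of discrete decomposable graphical models*, Proc. Amer. Math. Soc. 151 (2023); arXiv:2105.05907.

[GMS06] D. Geiger, C. Meek and B. Sturmfels, *On the toric algebra of graphical models*, Ann. Statist. 34 (2006).

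[GMN22] C. Görgen, A. Maraj and L. Nicklasson, *Staged tree models with toric structure*, J. Symbolic Comput. 113 (2022); arXiv:2107.04516.

[Lau96] S. L. Lauritzen, *Graphical Models*, Oxford University Press, 1996.

[Pea88] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[Sul07] S. Sullivant, *Toric fiber products*, J. Algebra 316 (2007); arXiv:math/0602052.
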